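# Sharp step-size and inertia conditions for the strong convergence of a shrinking forward-backward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial shrinking projection method for common zeros of finitely many sums $A_m+B_m$ in a real Hilbert space, where $A_m$ is maximal monotone and $B_m$ is monotone and Lipschitz. The inertial parameters $\alpha_n$ may be unbounded, and the bounded trial step sizes $\rho_n$ may tend to zero. If a solution exists and $\sum\rho_n^2/(1+\alpha_n^2)=\infty$, the iterates converge in norm to the solution nearest to a given point. If the $A_m$ are $\nu$-Hölder, $\{\rho_n\}$ is nonincreasing and $\{\alpha_n\}$ is positive and nondecreasing, the exponent of $\rho_n$ can be lowered to $2/(1+\nu)$. For nonnegative inertia in infinite dimensions, each condition is necessary for convergence on all problems of its class and from all admissible initial sets.

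**Keywords.** Inertial extrapolation; Maximal monotone operator; Shrinking projection; Strong convergence; Vanishing step size.

## 1. Introduction

Many problems of convex optimization and equilibrium theory take the form

$$\text{find } x\in\Lambda:=\bigcap_{m=1}^M G_m^{-1}(0),\qquad G_m=A_m+B_m. \tag{1.1}$$

Throughout, $H$ is a real Hilbert space, $A_m:H\rightrightarrows H$ is maximal monotone, and $B_m:H\to H$ is monotone and Lipschitz. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. Let $\mathcal A_0$ be the class of all maximal monotone operators. For $0<\nu\le1$, let $\mathcal A_\nu$ consist of the monotone maps $A:H\to H$ that satisfy, for some $c$,

$$\|Ax-Ay\|\le c\,(\|x-y\|^\nu+\|x-y\|)\qquad(x,y\in H).$$

For one inclusion, Tseng [13] obtained weak convergence with the step

$$z_n=(I+\gamma_nA)^{-1}(x_n-\gamma_nBx_n),\qquad x_{n+1}=z_n-\gamma_n(Bz_n-Bx_n).$$

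When $B=0$ this is the proximal point method, for which Brézis and Lions [3] showed that $\sum\gamma_n^2=\infty$ suffices.

Norm convergence can be forced by projecting a fixed point $u$ onto outer approximations of $\Lambda$. This idea of Haugazeau [5] was developed by Solodov and Svaiter [10] and by Bauschke and Combettes [1]. The shrinking version, which keeps all previous half-spaces, is due to Takahashi, Takeuchi and Kubota [11]. Inertial versions with bounded parameters appear in [4, 12]. Rates under linear regularity are given in [9], and a recent extension to inexact warped resolvents in [8].

The closest work is that of Liu [7], whose algorithm SISA combines inertia, Tseng's step, an Armijo search and shrinking projections. Theorem 2.1 of [7] asserts norm convergence to $P_\Lambda u$. The step sizes there are bounded away from zero. The statement places no restriction on $\alpha_n$, but the proof uses $\alpha_n\|x_n-x_{n-1}\|\to0$, which holds for bounded $\alpha_n$. We know of no earlier necessary and sufficient condition on the inertia and step sizes of such a method.

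In this paper the Armijo search starts from a variable value $\rho_n\in(0,\rho]$. Convergence is then governed by

$$\Sigma_\nu=\sum_{n\ge1}\frac{\rho_n^{2/(1+\nu)}}{1+\alpha_n^2}.$$

(i) For arbitrary real $\alpha_n$, the condition $\Sigma_0=\infty$ gives $x_n\to P_\Lambda u$ (Theorem 2.1).

(ii) If $A_m\in\mathcal A_\nu$, $\{\rho_n\}$ is nonincreasing and $\{\alpha_n\}$ is positive and nondecreasing, then $\Sigma_\nu=\infty$ suffices (Theorem 2.2). For Lipschitz operators and constant positive inertia, this is just $\sum\rho_n=\infty$.

(iii) If $\dim H=\infty$, $\alpha_n\ge0$ and $\Sigma_\nu<\infty$, the method converges to a non-solution for some problem with $A_m\in\mathcal A_\nu$ and some admissible initial set (Theorem 3.1).

In particular, for $\alpha_n\ge0$ and $\dim H=\infty$, SISA itself solves every problem exactly when $\sum(1+\alpha_n^2)^{-1}=\infty$. Thus the theorem of [7] is false without a condition on $\alpha_n$.

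The proof of (i) is short. It combines square summability, as in [3], with the convergence of projections onto nested sets, as in [6]. The main work lies in (ii) and (iii). We shall use two lemmas.

**Lemma 1.1.** [2, Chapter II]

(i) *Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.*

(ii) *A maximal monotone operator has a closed graph. It is onto if its inverse is bounded on bounded sets.*

(iii) *A continuous monotone map $H\to H$ is maximal monotone, and so is its sum with any maximal monotone operator.*

**Lemma 1.2.** *Let $r\ge2$, $\epsilon>0$ and $Jq=\|q\|^{r-2}q$. Suppose that pairs $(z_i,q_i)$ satisfy*

$$\langle q_i-q_j,z_i-z_j\rangle\ge\epsilon\langle q_i-q_j,Jq_i-Jq_j\rangle\quad\text{for all }i,j.$$

*Then there is $Q:H\to H$ with $Qz_i=q_i$ and*

$$\langle Qx-Qy,x-y\rangle\ge2^{1-r}\epsilon\|Qx-Qy\|^r. \tag{1.2}$$

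*In particular, $Q\in\mathcal A_{1/(r-1)}$.*

*Proof.* Extend the monotone set $\{(q_i,z_i-\epsilon Jq_i)\}$ to a maximal monotone operator $T$. We have

$$\langle q-q',Jq-Jq'\rangle\ge\tfrac12(\|q\|^{r-2}+\|q'\|^{r-2})\|q-q'\|^2\ge2^{1-r}\|q-q'\|^r.$$

Hence $Q=(T+\epsilon J)^{-1}$ is single-valued, satisfies (1.2), and is bounded on bounded sets. Its domain is $H$ by Lemma 1.1. □

## 2. Main Results

The following method is SISA when $\rho_n\equiv\rho$.

**Algorithm 2.1**

**Input:** $u,x_0\in H$; a closed convex set $C_1$; $\kappa,\sigma\in(0,1)$; $\alpha_n\in\mathbb R$; $\rho_n\in(0,\rho]$.

Set $x_1=P_{C_1}u$. For $n=1,2,\dots$:

1. Put $y_n=x_n+\alpha_n(x_n-x_{n-1})$.
2. For each $m$, let $\gamma_{n,m}$ be the largest $\gamma\in\{\rho_n,\rho_n\sigma,\rho_n\sigma^2,\dots\}$ for which $z=(I+\gamma A_m)^{-1}(y_n-\gamma B_my_n)$ satisfies $\gamma\|B_my_n-B_mz\|\le\kappa\|y_n-z\|$. Call this point $z_{n,m}$.
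3. Put $w_{n,m}=z_{n,m}-\gamma_{n,m}(B_mz_{n,m}-B_my_n)$ and $w_n=\frac1M\sum_mw_{n,m}$.
4. Put $C_{n+1}=C_n\cap H_n$ and $x_{n+1}=P_{C_{n+1}}u$, where

$$H_n=\Big\{x:\|w_n-x\|^2\le\|y_n-x\|^2-\frac{1-\kappa^2}{M}\sum_m\|y_n-z_{n,m}\|^2\Big\}.$$

Our standing assumptions are:

(a) $\emptyset\ne\Lambda\subset C_1$.

(b) Each $A_m$ is maximal monotone, and each $B_m:H\to H$ is monotone and $L$-Lipschitz.

We write $D=\|P_\Lambda u-u\|$ and

$$d_n=x_{n+1}-x_n,\quad\delta_n=\|d_n\|,\quad t_n=\|x_n-u\|^2,\quad s_n=|\alpha_n|\delta_{n-1}+\delta_n.$$

The letters $c,C$ denote positive constants independent of the iteration indices.

**Remark 2.1.** Expanding the squares gives $H_n=\{x:\langle g_n,y_n-x\rangle\ge\varepsilon_n\}$, where

$$g_n=\frac{y_n-w_n}{\rho_n},\qquad\varepsilon_n=\frac{\rho_n}2\|g_n\|^2+\frac{1-\kappa^2}{2M\rho_n}\sum_m\|y_n-z_{n,m}\|^2. \tag{2.1}$$

Put $\pi_n=-\langle g_n,d_n\rangle$. If $x_n\in H_n$, then $d_n=0$ and $\pi_n=0$. Otherwise $\pi_n>0$, and $x_{n+1}$ lies on the boundary of $H_n$, since an interior point would also be nearest to $u$ in $C_n$. For $n\ge2$ and $\alpha_n\ge0$, the inclusion $x_{n+1}\in H_n$ gives

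$$\pi_n\ge\varepsilon_n+\alpha_n\big(\pi_{n-1}-\|g_n-g_{n-1}\|\delta_{n-1}\big). \tag{2.2}$$

The first lemma collects standard estimates; compare [7, 13].

**Lemma 2.1.** *The algorithm is well defined, and the following hold.*

(i) *$\gamma_{n,m}\ge c\rho_n$, and $\gamma_{n,m}=\rho_n$ if $\rho_n\le\kappa/L$.*

(ii) *The vector $g_{n,m}=(y_n-w_{n,m})/\gamma_{n,m}$ lies in $G_mz_{n,m}$, and $\gamma_{n,m}\|g_{n,m}\|\le2\|y_n-z_{n,m}\|$.*

(iii) *$t_n\le D^2$ and $\|x_k-x_n\|^2\le t_k-t_n$ for $k\ge n\ge1$. Hence $\sum_{n\ge1}\delta_n^2\le D^2$, and $x_n$ converges in norm to some $x_\infty$. If $x_\infty\in\Lambda$, then $x_\infty=P_\Lambda u$.*

(iv) *The points $y_n$, $w_n$ and $z_{n,m}$ lie within $Cs_n$ of $x_n$.*

*Proof.* Every $\gamma\le\kappa/L$ passes the test. Thus $\gamma_{n,m}\ge\min\{\rho_n,\kappa\sigma/L\}$, and (i) follows because $\rho_n\le\rho$. Part (ii) follows from the definition of the resolvent and the test.

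For $e\in\Lambda$,

$$\|w_{n,m}-e\|^2=\|y_n-e\|^2-\|y_n-z_{n,m}\|^2+\|w_{n,m}-z_{n,m}\|^2-2\gamma_{n,m}\langle g_{n,m},z_{n,m}-e\rangle.$$

The inner product is nonnegative, and $\|w_{n,m}-z_{n,m}\|\le\kappa\|y_n-z_{n,m}\|$. Averaging over $m$ gives $e\in H_n$. So $\Lambda\subset C_n$ and $t_n\le D^2$. For $k\ge n$ we have $x_k\in C_n$, hence $\langle x_n-u,x_k-x_n\rangle\ge0$. This proves (iii).

Finally, (iv) follows from $x_{n+1}\in H_n$ and $\|y_n-x_{n+1}\|\le s_n$. □

The next lemma bounds the total depth of the cuts when their normals vary slowly. It is the key to the Lipschitz case.

**Lemma 2.2.** *Let $\alpha_n\ge\underline\alpha>0$ for all $n$, and put $q=\min\{\underline\alpha,1\}/4$. Suppose that $K>0$, $3\le n_0\le N$ and*

$$\|g_n-g_{n-1}\|\le K(\delta_{n-2}+\delta_{n-1}+\delta_n)\qquad(n_0\le n\le N). \tag{2.3}$$

*Then $\sum_{n=n_0}^N\pi_n\le2D\|g_{n_0-1}\|+306KD^2/q$.*

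*Proof.* Put $\mu_n=\langle x_{n+1}-u,d_n\rangle/\pi_n$ if $\pi_n>0$, and $\mu_n=0$ otherwise. Since $\langle x_n-u,d_n\rangle\ge0$,

$$\delta_n^2\le\mu_n\pi_n\le t_{n+1}-t_n. \tag{2.4}$$

We claim that, for $k>n$,

$$\mu_n\langle g_n,x_{n+1}-x_k\rangle\le\langle x_{n+1}-u,x_k-x_{n+1}\rangle\le\tfrac12(t_k-t_{n+1}). \tag{2.5}$$

Only the first inequality with $\pi_n>0$ needs proof. In that case $\lambda=\langle g_n,x_{n+1}-x_k\rangle\ge0$. The point $x=(\lambda x_n+\pi_nx_k)/(\lambda+\pi_n)$ lies in $C_n$ and on the boundary of $H_n$. Hence $\langle x_{n+1}-u,x-x_{n+1}\rangle\ge0$, which is the claim.

Set $\mu=q/(300K)$. Let $[a,b]$ be a maximal interval of indices in $[n_0,N]$ on which $\mu_n\le\mu$. Put $S=\sum_{n=a}^b\pi_n$ and $\ell=\sum_{n=a}^b\delta_n$. We first prove that

$$\ell\le4\sqrt{\mu S}. \tag{2.6}$$

Suppose that $a<n<b$ and $\pi_n>q\pi_{n-1}$. Then $\pi_{n+1}>q\pi_n$. Indeed, if this failed, (2.3) and (2.4) would give

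$$\|g_{n+1}-g_n\|\delta_n\le3K\mu\pi_n/\sqrt q\le\pi_n/2,$$

and (2.2) would yield $\pi_{n+1}\ge\underline\alpha\pi_n/2>q\pi_n$. Consequently there is $j\in[a,b]$ with

$$\pi_n\le q\pi_{n-1}\quad(a<n\le j),\qquad\pi_n>q\pi_{n-1}\quad(j<n\le b).$$

As $q\le1/4$, (2.4) gives $\sum_{n=a}^j\delta_n\le2\sqrt{\mu S}$.

For $j+2\le n\le b$, apply (2.5) with the indices $n-1$ and $k=n+1$. Since $\langle x_n-u,d_n\rangle=\mu_n\pi_n-\delta_n^2$, we obtain

$$\delta_n^2\le(\mu_n-\mu_{n-1})\pi_n+\mu K\delta_n(\delta_{n-2}+\delta_{n-1}+\delta_n).$$

Let $\eta_n=\delta_n/\sqrt{\pi_n}$, with $\eta_n=0$ if $\pi_n=0$. Then $\eta_n^2\le\mu$ on $[a,b]$, and division by $\pi_n$ gives

$$\eta_n^2\le\mu_n-\mu_{n-1}+\frac{\mu K}{q}\eta_n(\eta_{n-2}+\eta_{n-1}+\eta_n).$$

Thus $E=\sum_{n=j}^b\eta_n^2$ satisfies $E\le3\mu+E/100$, so $E\le4\mu$. By Cauchy–Schwarz, $\sum_{n=j}^b\delta_n\le2\sqrt{\mu S}$. This proves (2.6).

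For $n\in[a,b]$, (2.3) gives $\|g_n-g_{a-1}\|\le3K(\ell+\delta_{a-1}+\delta_{a-2})$. Therefore

$$S\le\langle g_{a-1},x_a-x_{b+1}\rangle+6K\ell^2+\tfrac32K(\delta_{a-1}^2+\delta_{a-2}^2).$$

By (2.6), $6K\ell^2\le S/2$. Hence

$$S\le2\langle g_{a-1},x_a-x_{b+1}\rangle+3K(\delta_{a-1}^2+\delta_{a-2}^2).$$

If $a=n_0$, the first term is at most $2D\|g_{n_0-1}\|$. Otherwise $\mu_{a-1}>\mu$, and (2.5) bounds it by $(t_{b+1}-t_a)/\mu$. Each index outside these intervals satisfies $\pi_n\le(t_{n+1}-t_n)/\mu$ by (2.4). The total is at most $2D\|g_{n_0-1}\|+D^2/\mu+6KD^2$. □

We now turn to the convergence theorems.

**Theorem 2.1.** *Assume (a), (b) and*

$$\sum_{n\ge1}\frac{\rho_n^2}{1+\alpha_n^2}=\infty.$$

*Then $x_n\to P_\Lambda u$ in norm. If $\{\alpha_n\}$ is bounded, then $y_n$ and $w_n$ have the same limit.*

*Proof.* Since $s_n^2\le(1+\alpha_n^2)(\delta_{n-1}^2+\delta_n^2)$,

$$\sum_n\frac{\rho_n^2}{1+\alpha_n^2}\Big(\frac{s_n}{\rho_n}\Big)^2<\infty.$$

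Hence $s_n/\rho_n\to0$ along a subsequence. Along it, Lemma 2.1 gives $z_{n,m}\to x_\infty$ and $\|g_{n,m}\|\le Cs_n/\rho_n\to0$ for every $m$. The graph of $G_m$ is closed, so $x_\infty\in\Lambda$, and thus $x_\infty=P_\Lambda u$. For bounded $\alpha_n$ we have $s_n\to0$, and Lemma 2.1(iv) gives the last assertion. □

**Theorem 2.2.** *Assume (a) and (b), and let $A_m\in\mathcal A_\nu$ for all $m$, where $0<\nu\le1$. Let $\{\rho_n\}$ be nonincreasing and $\alpha_n\ge0$. If $\nu=1$, assume also that $\inf\alpha_n>0$. Put $\bar\alpha_n=\max_{k\le n}\alpha_k$. If*

$$\sum_{n\ge1}\frac{\rho_n^{2/(1+\nu)}}{1+\bar\alpha_n^2}=\infty, \tag{2.7}$$

*then the conclusions of Theorem 2.1 hold.*

*Proof.* If $\inf\rho_n>0$, Theorem 2.1 applies. So let $\rho_n\to0$, and suppose that $x_\infty\notin\Lambda$. We show that the series (2.7) converges.

For large $n$ we have $\gamma_{n,m}=\rho_n$, and hence $g_n=\frac1M\sum_mG_mz_{n,m}$. Put $F=\frac1M\sum_mG_m$ and $\hat s_n=s_n+s_{n-1}$. Then

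$$\hat s_n\le(1+\bar\alpha_n)(\delta_{n-2}+\delta_{n-1}+\delta_n), \tag{2.8}$$

and Lemma 2.1(iv) gives

$$\|g_n-Fx_n\|+\|g_n-g_{n-1}\|\le C(\hat s_n^\nu+\hat s_n). \tag{2.9}$$

Some $G_mx_\infty$ is nonzero. By continuity, (2.1) and Lemma 2.1(ii) and (iv), there is $s_*\in(0,1]$ such that $\varepsilon_n\ge c\rho_n$ whenever $n$ is large and $\hat s_n\le s_*$. For all large $n$, it follows that

$$c\rho_n\le\pi_n+C\hat s_n^{1+\nu},\qquad c\rho_n\le-\langle Fx_n,d_n\rangle+C\hat s_n^{1+\nu}. \tag{2.10}$$

When $\hat s_n\le s_*$, these follow from (2.2) and (2.9). Otherwise they hold because $\pi_n\ge0$, while $\rho_n$ and $\langle Fx_n,d_n\rangle$ are bounded.

**Case 1: $\nu=1$.** By (2.8) and (2.9), condition (2.3) holds for a fixed $n_0$ and every $N\ge n_0$, with $K=C(1+\bar\alpha_N)$. Lemma 2.2 gives

$$\sum_{n=n_0}^N\pi_n\le C(1+\bar\alpha_N).$$

Grouping the indices according to $2^j\le1+\bar\alpha_n<2^{j+1}$, we find that $\sum\pi_n/(1+\bar\alpha_n)^2<\infty$. By (2.8), also $\sum\hat s_n^2/(1+\bar\alpha_n)^2<\infty$. The first inequality of (2.10) now contradicts (2.7).

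**Case 2: $\nu<1$.** We use a dyadic form of Young's estimate for Riemann–Stieltjes sums [14]. Let $N$ be a large power of $2$, and put $T_N=t_{2N}-t_{N-2}$. For $a<j<b$, replacing $\langle Fx_a,x_b-x_a\rangle$ by $\langle Fx_a,x_j-x_a\rangle+\langle Fx_j,x_b-x_j\rangle$ changes its value by

$$|\langle Fx_j-Fx_a,x_b-x_j\rangle|\le C(t_b-t_a)^{(1+\nu)/2}.$$

Bisect $[N,2N]$ repeatedly. By Hölder's inequality, bisecting all $2^i$ intervals of level $i$ changes the sum by at most $C2^{i(1-\nu)/2}T_N^{(1+\nu)/2}$. Summing over the levels gives

$$\Big|\sum_{n=N}^{2N-1}\langle Fx_n,d_n\rangle\Big|\le C+CN^{(1-\nu)/2}T_N^{(1+\nu)/2}.$$

Sum the second inequality of (2.10) over the same indices. By (2.8) and Hölder's inequality,

$$N\rho_{2N}\le C+C(1+\bar\alpha_{2N})^{1+\nu}N^{(1-\nu)/2}T_N^{(1+\nu)/2}.$$

Consequently,

$$\frac{N\rho_{2N}^{2/(1+\nu)}}{1+\bar\alpha_{2N}^2}\le CN^{-(1-\nu)/(1+\nu)}+CT_N.$$

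The right-hand side is summable over the powers of $2$. The terms of (2.7) are nonincreasing, so Cauchy's condensation test contradicts (2.7).

Hence $x_\infty\in\Lambda$, and we conclude as in Theorem 2.1. □

**Remark 2.2.** If $\nu=1$ and $0<\inf\alpha_n\le\sup\alpha_n<\infty$, then $\sum\rho_n=\infty$ suffices without monotonicity of $\{\rho_n\}$. Indeed, either Theorem 2.1 applies or $\rho_n\to0$, and Case 1 needs nothing more.

Tseng's method without projections lacks this property. If $A=0$ and $B$ is the rotation of the plane by a right angle, its iterates satisfy $\|x_{n+1}\|^2=(1-\gamma_n^2+\gamma_n^4)\|x_n\|^2$. From a nonzero starting point, they stay away from the solution whenever $\sum\gamma_n^2<\infty$.

## 3. Examples

The examples of this section show that the series conditions cannot be weakened.

**Theorem 3.1.** *Let $\dim H=\infty$, $\nu\in[0,1]$, $M\ge1$ and $\kappa,\sigma\in(0,1)$. Let $\alpha_n\ge0$ and $\rho_n\in(0,\rho]$ satisfy $\Sigma_\nu<\infty$. In each case below there is a problem satisfying (a) and (b), with $A_m=A$ and $B_m=0$, for which $x_\infty\notin\Lambda$.*

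(I) *For any such sequences, one can take $A\in\mathcal A_\nu$, with $C_1$ an intersection of two half-spaces.*

(II) *If $\rho_n\equiv\rho$, one can take $A$ Lipschitz, $C_1=H$ and $x_0=u$.*

*Proof.* We prescribe the iterates and then construct $A$. By rescaling $A$, we may assume that $\rho=1$. Put $\theta=1-\kappa^2/2\in(\frac12,1)$. Since $B_m=0$, the first trial step is always accepted. If $g_n\in Az_n$ and $y_n=z_n+\rho_ng_n$, then (2.1) becomes

$$H_n=\{x:\langle g_n,y_n-x\rangle\ge\theta\rho_n\|g_n\|^2\}. \tag{3.1}$$

Take orthonormal vectors $f,v,e_1,e_2,\dots$, and set

$$\beta_n=\frac{\rho_n^{1/(1+\nu)}}{1+\alpha_n},\qquad\Delta=100+4800\|\beta\|_{\ell^2}<\infty.$$

**Step 1: the initial iterates.** We choose an index $N$ and numbers $R\ge64\Delta^2$ and $K\ge400$. We put $u=-Rf$ and $p=Kf$. The point $p$ will be a zero of $A$.

In case (I), take $N=1$, any such $R$ and $K$, $x_0=0$, and

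$$C_1=\{x:\langle f,x\rangle\ge0,\ \langle v,x\rangle\le0\}.$$

In case (II) we have $\alpha_n\to\infty$. Define $l_0=0$ and $l_j=\alpha_jl_{j-1}+3\theta/2$. Take $N\ge3$ so large that $R=l_1+\dots+l_{N-2}$ and $K=\alpha_{N-1}l_{N-2}$ satisfy the required bounds. Start from $x_0=x_1=u$, and prescribe

$$g_j=-\tfrac32f,\qquad z_j=y_j+\tfrac32f\qquad(1\le j\le N-2).$$

By (3.1), $x_{j+1}=x_j+l_jf$ and $H_j=\{x:\langle f,x-x_{j+1}\rangle\ge0\}$. Thus $x_{N-1}=0$ and $z_j=\zeta_jf$ with $\zeta_j\le3/4$. Moreover $y_{N-1}=p$, so $H_{N-1}=H$ and $C_N=\{x:\langle f,x\rangle\ge0\}$.

In both cases, $x_{N-1}=x_N=0$.

**Step 2: the remaining iterates.** Put $\tau_N=0$. For $n>N$ put $\tau_n=1600\sum_{k\ge1}2^{-|n-k|}\beta_k$, and then increase $\tau_{N+1}$ by $100$. Then $\|\tau\|_{\ell^2}\le\Delta$ and

$$\tau_{n+1}\le2\tau_n,\qquad\min\{\tau_n,\tau_{n+1}\}\ge800\beta_n\qquad(n>N).$$

For $n\ge N$, define

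$$x_n=\sum_{j=N}^n\tau_je_j,\qquad y_n=x_n+\alpha_n\tau_ne_n.$$

Let $r_N=0$. For $n>N$, let $r_n=\min\{1/8,\Delta/(\alpha_n\tau_n)\}$, where $\Delta/0=\infty$. Set

$$W_n=\tau_{n+1}+r_n\alpha_n\tau_n,\qquad b_n=\frac{\theta\rho_n}{W_n},\qquad h_n=b_n(r_ne_n-e_{n+1}).$$

Checking each possible value of $r_n$ gives

$$100\rho_n^{1/(1+\nu)}\le W_n\le2\Delta\quad(n\ge N),\qquad r_n(1+\alpha_n)\tau_n\ge\frac{W_n}{16}\quad(n>N). \tag{3.2}$$

In particular, $\|h_n\|\le0.02\rho_n^{\nu/(1+\nu)}$. Next put

$$\xi=v,\quad\xi_n=v+\frac{\rho_n(x_{n-1}-u)}{100R}\quad\text{in case (I)};\qquad\xi=f,\quad\xi_n=\frac{x_{n-1}-u}{R}\quad\text{in case (II)}.$$

Then $\|\xi_n\|\ge1$, $\|\xi_n-\xi\|\le0.02\rho_n$, and $\xi_n\perp e_j$ for $j\ge n$. Define

$$\omega_n=\frac{\sqrt{1-\|h_n\|^2}}{\|\xi_n\|}\in[\tfrac12,1],\qquad g_n=h_n-\omega_n\xi_n,\qquad z_n=y_n-\rho_ng_n.$$

We have $\|g_n\|=1$ and

$$\|g_n+\xi\|\le\|h_n\|+\|h_n\|^2+2\|\xi_n-\xi\|\le0.07\rho_n^{\nu/(1+\nu)}. \tag{3.3}$$

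The coefficient $c_n$ of $x_{n-1}-u$ in $\omega_n\xi_n$ satisfies $\rho_n/(200R)\le c_n\le\rho_n/R$. Finally,

$$\langle g_n,y_n-x_k\rangle=b_nW_n=\theta\rho_n\qquad(k>n\ge N). \tag{3.4}$$

**Step 3: monotonicity.** Let $k>n\ge N$. Since $\alpha_k\ge0$ and $\langle g_n,e_k\rangle\le0$, (3.4) gives $\langle g_n,y_n-y_k\rangle\ge\theta\rho_n$. Since $\langle x_{k-1},y_n\rangle\ge0$, (3.2) gives

$$\langle g_k,y_k-y_n\rangle\ge b_kr_k(1+\alpha_k)\tau_k-c_k\Delta^2\ge\frac{\rho_k}{32}-\frac{\rho_k}{64}=\frac{\rho_k}{64}. \tag{3.5}$$

For unit vectors, $\langle g_n-g_k,\rho_ng_n-\rho_kg_k\rangle=\frac12(\rho_n+\rho_k)\|g_n-g_k\|^2$. With (3.3), this yields

$$\langle g_n-g_k,z_n-z_k\rangle\ge(\rho_n+\rho_k)\Big(\frac1{64}-\frac{0.14^2}2\Big)\ge\frac{\rho_n+\rho_k}{200}. \tag{3.6}$$

As $y_N=0$, (3.5) also gives $\langle g_n,y_n\rangle\ge0$ for $n\ge N$. Hence

$$\langle g_n,z_n-p\rangle\ge-\rho_n+c_nRK\ge\rho_n. \tag{3.7}$$

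In case (II), let $j\le N-2$ and $n\ge N$. By (3.3), $s=-\langle g_n,f\rangle$ lies in $[0.99,1]$. Therefore

$$\langle g_n-g_j,z_n-z_j\rangle\ge-1+\tfrac32s-\zeta_j(\tfrac32-s)\ge0.1,\qquad\langle g_j,z_j-p\rangle\ge1. \tag{3.8}$$

**Step 4: the operator.** In case (II), consider all the prescribed pairs $(z_i,g_i)$, together with $(p,0)$. Their second components are bounded. By (3.6)–(3.8), the monotonicity product of two pairs is at least $0.01$ whenever the second components differ. Lemma 1.2, with $r=2$ and small $\epsilon$, gives a Lipschitz monotone map $A$ through all these pairs.

In case (I) with $\nu=0$, take the pairs $(z_n,g_n)$, $(p,0)$ and $(p,v)$. They form a monotone set by (3.6), (3.7) and $\langle v,z_n\rangle\le\rho_n$. Lemma 1.1(i) gives a maximal monotone extension $A$ with domain in $\{x:\langle f,x\rangle\ge0\}$. Since $v\in Ap$, every zero $x$ also satisfies $\langle v,x\rangle\le0$. Thus $\Lambda\subset C_1$.

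In case (I) with $\nu>0$, put $r=1+1/\nu$ and

$$Sx=\frac{\langle f,x\rangle v-\langle v,x\rangle f}{K},\qquad q_n=g_n+v-Sz_n.$$

The map $S$ is skew, $Sp=v$, and $\|Sz_n\|\le\rho_n/K$. By (3.3), $\|q_n\|^r\le C\rho_n$. The pairs $(z_n,q_n)$ and $(p,0)$ have the same monotonicity products as in (3.6) and (3.7). Since

$$\langle q-q',Jq-Jq'\rangle\le2(\|q\|^r+\|q'\|^r),$$

Lemma 1.2 applies for small $\epsilon$. Put $Ax=Qx+Sx-v$. Then $A\in\mathcal A_\nu$, $Az_n=g_n$ and $Ap=0$. If $Ax=0$, then $\langle Qx-Qp,x-p\rangle=0$, so $Qx=0$ by (1.2). Hence $Sx=v$, which implies $x\in C_1$.

**Step 5: the projections.** It remains to check that $x_n=P_{C_n}u$ for $n\ge N$. By (3.4), $x_n$ lies on the boundaries of $H_N,\dots,H_{n-1}$ and of the half-spaces that describe $C_N$ in Step 1. Let $\mathcal K_n$ be the convex cone generated by their inner normals. It suffices to show that $X_n:=x_n-u$ belongs to $\mathcal K_n$. We prove the stronger statement

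$$X_{n-1}+se_n\in\mathcal K_n\qquad(0\le s\le2\tau_n). \tag{3.9}$$

For $n=N$, this says that $Rf\in\mathcal K_N$, which is true. Assume (3.9) for $n$. The vector

$$a_n=c_nX_{n-1}-b_nr_ne_n+b_ne_{n+1}$$

lies in $\mathcal K_{n+1}$, since it equals $-g_n-\omega_nv$ in case (I) and $-g_n$ in case (II). For $0\le s\le2\tau_{n+1}$ and $\lambda=s/b_n$,

$$X_n+se_{n+1}=\lambda a_n+(1-\lambda c_n)X_{n-1}+(\tau_n+r_ns)e_n.$$

Here $\lambda c_n\le8\Delta^2/R\le1/8$ and $r_ns\le\tau_n/2$. Thus $(\tau_n+r_ns)/(1-\lambda c_n)\le2\tau_n$, and (3.9) follows for $n+1$.

The algorithm therefore generates the prescribed sequence. By (3.4),

$$\langle g_N,z_N-x_\infty\rangle=(\theta-1)\rho_N<0.$$

Monotonicity of $A$ shows that $0\notin Ax_\infty$. □

Combining the three theorems gives the following characterization.

**Corollary 3.1.** *Let $\dim H=\infty$ and $\rho_n\in(0,\rho]$, and assume one of the following.*

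(i) *$\nu=0$ and $\alpha_n\ge0$.*

(ii) *$0<\nu\le1$, $\{\rho_n\}$ is nonincreasing, $\inf\alpha_n>0$, and $\{\alpha_n\}$ is bounded or nondecreasing.*

*Then $x_n\to P_\Lambda u$ for all data satisfying (a), (b) and $A_m\in\mathcal A_\nu$ if and only if $\Sigma_\nu=\infty$. For constant $\rho_n$, the equivalence remains true when only $C_1=H$ is allowed.*

**Example 3.1.** Let $\dim H=\infty$, $\rho_n=\rho n^{-a}$ and $\alpha_n=\alpha n^b$, where $a,b\ge0$ and $\alpha>0$. The method solves every problem with $A_m\in\mathcal A_\nu$, from every admissible $C_1$, exactly when

$$\frac a{1+\nu}+b\le\frac12.$$

For SISA, the choice $\alpha_n=\sqrt{n\log(n+1)}$ always gives $x_n\to P_\Lambda u$. The choice $\alpha_n=\sqrt n\,\log(n+1)$ fails on a Lipschitz monotone equation.

**Remark 3.1.** The sign condition in Theorem 3.1 cannot be dropped. For $k\ge1$, take

$$(\alpha_{3k},\alpha_{3k+1},\alpha_{3k+2})=(0,-1,2^k),\qquad(\rho_{3k},\rho_{3k+1},\rho_{3k+2})=(2^{-k}\rho,2^{-k}\rho,\rho).$$

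Then $\Sigma_0<\infty$. However, $H_{3k+1}=H_{3k}$, so $\delta_{3k+1}=0$ and $s_{3k+2}/\rho_{3k+2}\to0$. The proof of Theorem 2.1 then gives convergence.

We do not determine the exact thresholds in finite dimensions, or for vanishing step sizes when only $C_1=H$ is allowed.
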